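# Order-Contractibility and the Shapes of Basins of Attraction and Isostables of Monotone Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basins of attraction of monotone systems are order-convex, and their dominant Koopman eigenfunctions are increasing. In this paper, we study the converse. We call an open set realizable if each of its compact subsets lies in the basin of a fixed point of an autonomous monotone system, and this basin lies in the set. The system and the fixed point may depend on the subset. We prove that $U\times\mathbb R^2$ is realizable if and only if $U$ is order-convex and order-contractible. The latter means that any finitely many points can be moved within $U$ to a single point without breaking their order relations. The two additional states cannot in general be replaced by one. In the plane, every connected order-convex open set is itself realizable. For $n\ge3$, some order-convex sets diffeomorphic to $\mathbb R^n$ are not realizable with any number of additional states. For sets given by finitely many lower and upper corners, our condition can be tested in polynomial time. We also show that dominant eigenfunctions of monotone systems are nowhere dense among continuous increasing functions when $n\geq3$. In the plane, by contrast, every smooth function with positive gradient that vanishes at a point and satisfies a completeness condition agrees with such an eigenfunction on any given compact set.

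## I. Introduction

Many models of gene regulation, population dynamics and flow networks preserve the entrywise order of their states. These systems are called *monotone*, or cooperative, and much is known about their long-term behavior [2]. In particular, the basin of attraction of a stable fixed point is *order-convex*: together with two ordered points it contains the box between them. Basin boundaries have been studied in detail in [3], [4].

The Koopman operator refines this picture. The level sets of its dominant eigenfunction, called *isostables*, collect the states that converge synchronously to the fixed point [5]. Sootla and Mauroy [1] showed that this eigenfunction is increasing for a monotone system, so that the regions between isostables are order-convex too. They used this property to compute basins from samples and asked what it implies about topology. They also observed order-convex basins in a model that is not monotone, a phenomenon related to eventual monotonicity [6].

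These results leave open whether order-convexity is all that monotonicity says about the shape of a basin. For general smooth systems the possible shapes are known: they are the open sets diffeomorphic to $\mathbb R^n$ [7]. For monotone systems, realization theorems prescribe the dynamics on an unordered hyperplane [8], [9] or a lower bound on the number of stable states [10]. We are not aware of a result that determines the possible basins.

We identify a further property of basins, *order-contractibility*, and prove that it is the only missing one once two additional states are allowed. Here a set counts as realized if basins approximate it from the inside, with a fixed point that may vary (Definition 1). Our results are the following.

- The set $U\times\mathbb R^2$ is realizable if and only if $U$ is order-convex and order-contractible. More states do not help (Theorem 1), and one state is not always enough (Theorem 6).
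- Connected order-convex open sets in the plane need no additional states (Theorem 2). For $n\ge3$, an order-convex set diffeomorphic to $\mathbb R^n$ can fail the new condition, and its mere invariance can force $2^n-2$ fixed points (Section VI-A).
- For sets given by finitely many corners, the condition is decidable in polynomial time (Theorem 5).
- Increasing eigenfunctions satisfy an inequality on $4n$ points, which generic increasing functions violate when $n\ge3$ (Theorem 3 and Corollary 1). For smooth functions with positive gradient and a completeness property, we give an exact criterion for realization on compact sets by systems with positive off-diagonal Jacobian entries. It always holds in the plane (Theorem 4).

Several tools come from other fields. Chains of comparable maps and the deletion of dominated elements go back to Stong's work on finite spaces [11]; see [12], [13] for graphs and complexes. Our examples use standard constructions from the dimension theory of posets [14]. Removing an obstruction by a Euclidean factor is familiar in topology [15]. The weighted $\ell^1$ contraction in Theorem 4 follows [16]–[18], and its duality argument is in the spirit of [19].

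Section II fixes the notation, and Section III introduces order-contractible sets. Section IV contains the results on basins and isostables. Section V gives the finite test, Section VI presents examples, and Section VII concludes.

## II. Preliminaries

*Partial Orders and Monotone Systems.* We write $x\preceq y$ if $x_i\le y_i$ for all $i$, and $x\ll y$ if all these inequalities are strict. The entrywise maximum and minimum are $x\vee y$ and $x\wedge y$. We set $[x,y]=\{z\mid x\preceq z\preceq y\}$ and $[[x,y]]=\{z\mid x\ll z\ll y\}$. A map is *increasing* if it preserves $\preceq$.

For $S\subseteq\mathbb R^n$, let ${\uparrow}S=S+\mathbb R^n_{\ge0}$ and ${\downarrow}S=S-\mathbb R^n_{\ge0}$. The set $S$ is *order-convex* if $[x,y]\subseteq S$ for all $x,y\in S$, that is, if $S={\uparrow}S\cap{\downarrow}S$.

The unit vectors are $e_i$, their sum is $\mathbf 1$, and distances are taken in the maximum norm. Smooth means $C^\infty$. We fix a smooth nondecreasing function $\sigma$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$ and equals $1$ on $[1,\infty)$.

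We consider systems $\dot x=f(x)$ with locally Lipschitz $f$ and flow $\phi(t,x)$, defined on the whole space unless stated otherwise. The system is *monotone* if $\phi(t,\cdot)$ is increasing for $t\ge0$ wherever it is defined. This is equivalent to the Kamke–Müller condition [2]
$$
x\preceq y,\quad x_i=y_i\quad\Longrightarrow\quad f_i(x)\le f_i(y). \tag{1}
$$
The system is *strongly monotone* on a set if $\phi(t,x)\ll\phi(t,y)$ for $t>0$ and all distinct $x\preceq y$ in the set.

By a *basin* $\mathcal B$ we always mean the basin of attraction of an asymptotically stable fixed point $x^*$. A basin is open and forward-invariant. For a monotone system it is order-convex, since a trajectory between two trajectories converging to $x^*$ also converges to $x^*$.

*Koopman Eigenfunctions.* A function $s:\mathcal B\to\mathbb R$ is an *eigenfunction* with eigenvalue $\lambda$ if $s(\phi(t,x))=e^{\lambda t}s(x)$. For differentiable $s$ this reads $\nabla s^Tf=\lambda s$. The eigenfunction is *dominant* if $\nabla s(x^*)\ne0$ and $\lambda$ is the eigenvalue of the Jacobian at $x^*$ with the largest real part.

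*Realizable Sets.* The following notion describes the shape of a set while disregarding the fine structure of its boundary.

**Definition 1.** A nonempty open set $U\subseteq\mathbb R^n$ is *realizable* if for every compact $K\subset U$ there is a monotone system on $\mathbb R^n$ with a basin $\mathcal B$ such that $K\subseteq\mathcal B\subseteq U$. The system and its fixed point may depend on $K$. $\diamond$

Every basin of a monotone system is realizable. If $U$ is realizable, then so is $U\times\mathbb R$, by adding the equation $\dot z=-z$.

## III. Order-Contractible Sets

**Definition 2.** A nonempty open set $U\subseteq\mathbb R^n$ is *order-contractible* if for every finite $P\subset U$ there is a continuous path of increasing maps $P\to U$ from the inclusion to a constant map. $\diamond$

Star-shaped sets have this property. We first replace paths by discrete moves. Call two increasing maps $P\to U$ *adjacent* if they differ at exactly one point and their values there are comparable.

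**Proposition 1.** Let $U$ be open and $P$ finite. Two increasing maps $P\to U$ that are joined by a path of such maps are joined by a finite chain of adjacent maps. The converse holds if $U$ is order-convex. $\diamond$

*Proof:* The values taken along the path form a compact subset of $U$. Subdivide the path so finely that $g\vee h$ takes values in $U$ for consecutive maps $g,h$. The map $g\vee h$ is increasing, so it suffices to treat the case $g\preceq h$.

Let $q$ be maximal among the points where $g$ and $h$ differ, and replace $g(q)$ by $h(q)$. The new map is increasing, because $g=h$ at all other points above $q$. Repeating this step leads to $h$.

Conversely, the segment between two adjacent maps consists of increasing maps, and their values lie in $U$ by order-convexity. ∎

A path in Definition 2 may create a new order relation and destroy it later. A monotone flow cannot do this. The next result shows that such reversals can be avoided. For $a\preceq b$, define the *upward push*
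$$
R(x)=\begin{cases}x\vee b,& x\succeq a,\\ x,&\text{otherwise.}\end{cases} \tag{2}
$$
For $b\preceq a$, the *downward push* sends $x$ to $x\wedge b$ if $x\preceq a$ and fixes all other points. Pushes are increasing maps of $\mathbb R^n$.

**Proposition 2.** Let $U$ be order-contractible and $P_0\subset U$ be finite and nonempty. There are pushes $R_1,\dots,R_N$ such that all the sets $P_j=R_j(P_{j-1})$ lie in $U$ and $P_N$ is a single point. $\diamond$

*Proof:* Consider the compositions of pushes for which all successive images of $P_0$ lie in $U$. Choose one, $G$, that maximizes the number of pairs $(p,q)\in P_0^2$ with $G(p)\preceq G(q)$. Suppose that $Q=G(P_0)$ has more than one point.

By Proposition 1, there is a chain $g_0,g_1,\dots$ of adjacent maps $Q\to U$ from the inclusion to a constant. Call $g_j$ an embedding if $g_j(x)\preceq g_j(y)$ implies $x\preceq y$. The first map is an embedding and the last is not. Let $g_l$ be the first that is not.

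For $1\le j\le l$, the map $g_j$ differs from the embedding $g_{j-1}$ at one point $q$. Assume $a=g_{j-1}(q)\preceq b=g_j(q)$, the other case being symmetric. If $q'\ne q$ and $g_{j-1}(q')\succeq a$, then $q'\succeq q$, and hence $g_{j-1}(q')=g_j(q')\succeq b$. Therefore the push (2) sends $a$ to $b$ and fixes the other points of $g_{j-1}(Q)$. In other words, $g_j=R\circ g_{j-1}$.

Thus $g_l\circ G$ agrees on $P_0$ with one of the compositions under consideration. It keeps all the ordered pairs of $G$ and creates a new one, which is a contradiction. ∎

We now give the basic obstruction. For $c\ll d$, define the *lower* and *upper vertices* of the box $[c,d]$ by
$$
a^i=c+(d_i-c_i)e_i,\qquad m^i=d-(d_i-c_i)e_i,\qquad i=1,\dots,n .
$$
Note that $a^i\preceq m^k$ for $i\ne k$.

**Proposition 3.** Let $\alpha^i(t),\mu^i(t)$, $i=1,\dots,n$, be continuous paths such that, for all $t$,
$$
\alpha^i\preceq\mu^k\ \ (i\ne k),\qquad \alpha^i\not\preceq a^i,\qquad \mu^i\not\succeq m^i .
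$$
If the $2n$ inequalities $\alpha^i_i>d_i$ and $\mu^i_i<c_i$ hold initially, then they hold at all later times. $\diamond$

*Proof:* At the first time when one of them fails, all of them hold weakly. If $\alpha^i_i=d_i$ at that time, then $\alpha^i_k\le\mu^k_k\le c_k$ for $k\ne i$. Hence $\alpha^i\preceq a^i$, which is excluded. Similarly, $\mu^i_i=c_i$ gives $\mu^i\succeq m^i$. ∎

## IV. Geometry of Basins of Attraction and Isostables

### A. Characterization up to Two Additional States

We first show that it suffices to keep the trajectories from $K$ inside the given set. The rest of the basin can then be cut off.

**Proposition 4.** Let $W\subseteq\mathbb R^n$ be open and order-convex, and let $K\subset W$ be compact. Suppose that a smooth monotone system has a stable hyperbolic fixed point $x^*\in W$, and that all trajectories from $K$ stay in $W$ and converge to $x^*$. Then there is a smooth monotone system for which $x^*$ is stable and hyperbolic, $K\subseteq\mathcal B\subseteq W$, and the flow is strongly monotone on $\mathcal B$. $\diamond$

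*Proof:* Add $\eta\mathbf 1\mathbf 1^T(x-x^*)$ to the vector field. For small $\eta>0$ the assumptions persist, by a quadratic Lyapunov function near $x^*$ and continuous dependence on a finite time interval. We may thus assume $\partial_jf_i>0$ for $i\ne j$.

The union $C$ of $x^*$ and the trajectories from $K$ is compact. Choose $\delta>0$ such that its closed $3\delta$-neighborhood lies in $W$. Let $\chi_+$ and $\chi_-$ be the indicator functions of ${\uparrow}(C-2\delta\mathbf 1)$ and ${\downarrow}(C+2\delta\mathbf 1)$, convolved with a smooth probability density supported in $[-\delta,\delta]^n$. Then $\chi_+$ is increasing and vanishes outside ${\uparrow}W$, while $\chi_-$ is decreasing and vanishes outside ${\downarrow}W$. Both equal $1$ near $C$.

With $\rho(t)=\ln(1+e^t)$, set
$$
\tilde f_i=\chi_+\,\rho(f_i)-\chi_-\,\rho(-f_i).
$$
Since $\rho$ and $\rho'$ are positive, we have $\partial_j\tilde f_i\ge0$ for $i\ne j$, with strict inequality where $\chi_+>0$. Since $\rho(t)-\rho(-t)=t$, we have $\tilde f=f$ near $C$. Hence the new basin $\mathcal B$ contains $K$.

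Suppose that $\chi_-(x)=0$. The solution of $\dot y_i=\chi_+(y)\rho(f_i(y))$ from $x$ is nondecreasing, so $\chi_-$ vanishes along it. It is therefore the trajectory of $\tilde f$, and it cannot converge to $x^*$. The case $\chi_+(x)=0$ is symmetric. Consequently,
$$
\mathcal B\subseteq\{\chi_+>0\}\cap\{\chi_->0\}\subseteq{\uparrow}W\cap{\downarrow}W=W.
$$
On $\mathcal B$ the off-diagonal entries of the Jacobian are positive, so $\partial_x\phi(t,x)$ has positive entries for $t>0$. Integration along the segment between two ordered points gives strong monotonicity. ∎

**Theorem 1.** For a nonempty open set $U\subseteq\mathbb R^n$, the following are equivalent:

(i) $U$ is order-convex and order-contractible;

(ii) $U\times\mathbb R^2$ is realizable;

(iii) $U\times\mathbb R^k$ is realizable for some $k\ge0$.

In (ii), the systems can be chosen smooth, with a hyperbolic fixed point, and strongly monotone on the basin. $\diamond$

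*Proof:* Clearly (ii) implies (iii). Assume (iii) and let $P\subset U$ be finite. Choose a basin with $P\times\{0\}\subseteq\mathcal B\subseteq U\times\mathbb R^k$. Since $\mathcal B$ is order-convex, $[p,q]\subseteq U$ for $p,q\in P$. Let $g_t(p)$ consist of the first $n$ entries of $\phi(t,(p,0))$. The maps $g_t:P\to U$ are increasing and extend continuously to a constant map at $t=\infty$. This proves (i).

Now assume (i). A compact subset of $U\times\mathbb R^2$ lies in $K\times[-r,r]^2$ for some $r>0$ and some compact $K\subset U$. Cover $K$ by finitely many boxes $[p,q]\subset U$, and let $P_0$ be the set of their endpoints. Take $R_j$ and $P_j$ from Proposition 2, with $N\ge1$, and write $P_N=\{x^*\}$.

*i) Approximation of the pushes by flows.* For $p\in P_{j-1}$, the box between $p$ and $R_j(p)$ lies in $U$. Let $\Gamma$ be the union of these finitely many boxes. Choose $\delta>0$ such that:

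- the closed $2\delta$-neighborhood of $\Gamma$ lies in $U$;
- if $R_j$ is the upward push (2) and $p\in P_{j-1}$ satisfies $p\not\succeq a$, then $p_l<a_l-3\delta$ for some $l$;
- the symmetric condition holds for the downward pushes.

For an upward push $R_j$, define a vector field $F^j\succeq0$ by
$$
F^j_i(x)=\sigma(b_i-x_i)\prod_{l=1}^n\sigma\Big(\frac{x_l-a_l}{\delta}+2\Big).
$$
It satisfies (1). For a downward push, define $F^j\preceq0$ symmetrically.

Consider an upward push and let $\|x-p\|\le\delta$ with $p\in P_{j-1}$. If $p\not\succeq a$, then $F^j(x)=0$. If $p\succeq a$, the product equals $1$ along the trajectory from $x$. This trajectory increases to $x\vee b$, uniformly in $x$, and $\|x\vee b-p\vee b\|\le\|x-p\|$. In both cases the trajectory stays within $\delta$ of $\Gamma$.

The same holds for downward pushes. Hence there is $T>0$, common to all such $j$, $p$ and $x$, for which the flow $\phi_j$ of $F^j$ satisfies
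$$
\|\phi_j(t,x)-R_j(p)\|\le\|x-p\|+\delta/N\qquad\text{for } t\ge T. \tag{3}
$$

*ii) A monotone clock.* Put $\tau=T+2r+2$. Let $v:\mathbb R\to\mathbb R$ be smooth, equal to $1$ on $(-\infty,(2N+2)\tau]$, and have a single zero $\zeta$, with $v'(\zeta)<0$. For $z\in\mathbb R^2$ define
$$
\gamma_j(z)=\begin{cases}\sigma(z_1-(2j-1)\tau)\,\sigma(2j\tau+z_2),&R_j\text{ upward},\\ \sigma(-z_2-(2j-1)\tau)\,\sigma(2j\tau-z_1),&R_j\text{ downward}.\end{cases}
$$
For $\kappa\ge0$ consider the system
$$
\dot x=\sum_{j=1}^N\gamma_j(z)F^j(x)+\kappa(x^*-x),\qquad \dot z_1=v(z_1),\qquad \dot z_2=-v(-z_2). \tag{4}
$$
The function $\gamma_j$ is increasing for upward pushes, where $F^j\succeq0$, and decreasing for downward pushes, where $F^j\preceq0$. Hence (4) is monotone. All $\gamma_j$ vanish near $(\zeta,-\zeta)$, so $(x^*,\zeta,-\zeta)$ is a stable hyperbolic fixed point for $\kappa>0$.

Let $z(0)\in[-r,r]^2$ and $t^*=(2N+1)\tau$. On $[0,t^*]$ we have $z(t)=z(0)+(t,-t)$. Thus $\gamma_j(z(t))$ vanishes outside $[(2j-1)\tau-r,\,2j\tau+r]$ and equals $1$ for a time at least $T$. These intervals are disjoint and lie in $[0,t^*]$. After $t^*$, the functions $z_1$ and $-z_2$ keep increasing, and all $\gamma_j$ remain zero.

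*iii) Convergence within $U$.* Let $x(0)\in P_0$ and first take $\kappa=0$. Up to a change of time, $x(t)$ follows $F^1,\dots,F^N$ in turn, each for a time at least $T$. By (3) and induction, it is within $j\delta/N$ of $P_j$ after the $j$-th stage. It therefore stays within $\delta$ of $\Gamma$, and $\|x(t^*)-x^*\|\le\delta$.

For small $\kappa>0$, the same bounds hold with $2\delta$, uniformly over initial states in $P_0\times[-r,r]^2$. After $t^*$, the point $x(t)$ moves along a segment to $x^*$. So it never leaves $U$.

Finally, if $x(0)\in K$, then $x(t)$ lies between two of these trajectories with the same $z(0)$. It stays in $U$ by order-convexity and converges to $x^*$. Proposition 4 with $W=U\times\mathbb R^2$ completes the proof. ∎

The two added states play different roles: for each field $F^j$, one switches it on and the other switches it off. They need not be initialized precisely.

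### B. Sets That Need No Additional States

**Theorem 2.** A nonempty open set $U\subseteq\mathbb R^2$ is realizable if and only if it is connected and order-convex. The fixed point can be placed at any given point of $U$. $\diamond$

*Proof:* Necessity holds because basins are connected and order-convex. For sufficiency, place the given point at the origin and let $K\subset U$ be compact with $0\in K$.

*i) A decreasing curve.* If $x,y\in U$, then $(\min(x_1,y_1),\max(x_2,y_2))\in U$. Indeed, this point lies between $x$ and $y$ if they are comparable, and equals one of them otherwise. Hence there is $\xi\in U$ with $\xi_1<x_1$ and $\xi_2>x_2$ for all $x\in K$. Likewise, there is $\xi'\in U$ satisfying the opposite inequalities.

The vertical sections of $U$ over $I=[\xi_1,\xi_1']$ are nonempty intervals. A partition of unity gives a continuous function $h_0$ on $I$ whose graph lies in $U$ and passes through $\xi$, $0$ and $\xi'$. Replace $h_0(t)$ by
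$$
\max\{0,\min_{[\xi_1,t]}h_0\}\quad\text{for }t\le0,\qquad \max\{\xi_2',\min_{[0,t]}h_0\}\quad\text{for }t\ge0 .
$$
This function is nonincreasing and passes through the same three points. Its graph lies in $U$ by order-convexity. A small perturbation extends to a smooth decreasing diffeomorphism $h$ of $\mathbb R$ such that $h(0)=0$, the graph of $h$ over $I$ lies in $U$, and $K\subseteq I\times h(I)$.

*ii) The system.* In the coordinates $(u,w)=(x_1,h^{-1}(x_2))$ consider
$$
\dot u=-\sinh(Lu),\qquad \dot w=-\sinh(Lw).
$$
The equations are decoupled, so the system is monotone in $x$. The origin is hyperbolic and globally attracting.

For $(u_0,w_0)\in K$, take the triangle with vertices $(u_0,w_0)$, $(u_0,u_0)$ and $(w_0,w_0)$. In the original order, each of its points $(u,w)$ lies between $(u_0,w_0)$ and $(w,w)$. So the triangle lies in $U$. These triangles and the diagonal over $I$ form a compact set, whose closed $\delta$-neighborhood lies in $U$ for some $\delta>0$.

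If $u_0w_0\le0$, the trajectory stays in its triangle. Otherwise we may assume $0<u_0\le w_0$ by symmetry. Then $u$, $w$ and $w-u$ are nonnegative and nonincreasing. While $w-u\ge\delta$, we have $|\dot u|\le e^{-L\delta}|\dot w|$. Thus $u\ge u_0-e^{-L\delta}|I|\ge u_0-\delta$ for large $L$, and the trajectory is within $\delta$ of its triangle. Afterwards it is within $\delta$ of the diagonal. Proposition 4 now applies. ∎

**Remark 1.** In any dimension, a nonempty open set with $U={\downarrow}U$ is realizable. Take $0\in K\subset U$ and $\delta>0$ with $K+\delta\mathbf 1\subset U$, and let $\dot x_i=1-e^{Lx_i}$. Trajectories from $K$ satisfy $x(t)\preceq x(0)+\delta\mathbf 1$ for $t\le\delta$. If $L$ is large, they satisfy $x(t)\preceq\delta\mathbf 1$ for $t\ge\delta$. So Proposition 4 applies. The new condition therefore restricts sets limited from both sides, such as basins of intermediate states and regions between two isostables. $\diamond$

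### C. Isostables

**Theorem 3.** Let $n\ge2$, and let $s$ be an increasing eigenfunction with $\lambda<0$ on a basin $\mathcal B$ of a monotone system. Let $\hat c\ll c\ll d\ll\hat d$. Suppose that the lower and upper vertices $a^i,m^i$ of $[c,d]$ and $\hat a^i,\hat m^i$ of $[\hat c,\hat d]$ lie in $\mathcal B$. Then
$$
\min_i\min\{s(m^i),-s(a^i)\}\le\max_i\max\{s(\hat m^i),-s(\hat a^i)\}. \tag{5}
$$
$\diamond$

*Proof:* The right side is nonnegative, because $\hat a^1\preceq\hat m^2$. Suppose that the left side $\beta$ is larger. The trajectories $\alpha^i(t)=\phi(t,\hat a^i)$ satisfy
$$
s(\alpha^i(t))=e^{\lambda t}s(\hat a^i)>-\beta\ge s(a^i),
$$
so $\alpha^i(t)\not\preceq a^i$. Similarly, $\mu^i(t)=\phi(t,\hat m^i)\not\succeq m^i$. Proposition 3 gives $\alpha^1_1(t)>d_1$ and $\mu^1_1(t)<c_1$ for all $t$. But both trajectories converge to $x^*$, a contradiction. ∎

**Corollary 1.** Let $n\ge3$ and let $\Omega\subseteq\mathbb R^n$ be an open neighborhood of $0$. Consider the continuous increasing functions on $\Omega$ that vanish at $0$, with locally uniform convergence. Those that are eigenfunctions on $\Omega$ in the sense of Theorem 3, for a monotone system with $\mathcal B\supseteq\Omega$, form a nowhere dense set. $\diamond$

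*Proof:* Take the boxes $[-1,1]^n$ and $[-2,2]^n$, and put
$$
h_+(x)=\sum_{k=1}^n\prod_{j=1}^n\sigma\big(1+2(x_j-m^k_j)\big),\qquad h(x)=h_+(x)-h_+(-x).
$$
The function $h$ is smooth, bounded and increasing. It vanishes at $0$, $\hat a^i$ and $\hat m^i$. Since $n\ge3$, we have $h_+(a^i)=0$, so $h(m^i)\ge1$ and $h(a^i)\le-1$.

For any $s$ in the space and any $\varepsilon>0$, the function $s(x)+\varepsilon h(x/\delta)$ violates (5) on the boxes scaled by $\delta$, provided $\delta$ is small. Violating (5) is an open condition. ∎

For smooth functions we can give an exact criterion. Let $\Omega$ be open, connected and order-convex. Let $s\in C^\infty(\Omega)$ satisfy $\nabla s\gg0$ and $s(x^*)=0$. Measure the length of a curve $\gamma$ in $\Omega$ by $\int\sum_i\partial_is(\gamma)|\dot\gamma_i|$, and let $V$ be the resulting distance from $x^*$. Note that $|s|\le V$.

We assume *completeness*: all the sets $K_r=\{V\le r\}$ are compact. This holds, for example, if $\Omega=\mathbb R^n$ and the $\partial_is$ are bounded away from zero.

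Let $\mathcal T$ be the space of smooth vector fields $g$ on $\Omega$ with $g(x^*)=0$ and $\nabla s^Tg=0$, and let $f^0=-s\nabla s/\|\nabla s\|_2^2$. For $\lambda<0$, the smooth fields that vanish at $x^*$ and satisfy $\nabla s^Tf=\lambda s$ form the affine space $|\lambda|f^0+\mathcal T$.

**Definition 3.** A *self-stress* of $s$ is a nonzero family $\omega=(\omega_{ij})_{i\ne j}$ of finite nonnegative measures with compact support in $\Omega$ such that
$$
\langle\omega,g\rangle:=\sum_{i\ne j}\int\partial_jg_i\,d\omega_{ij}=0\qquad\text{for all }g\in\mathcal T. \qquad\diamond
$$

**Theorem 4.** Let $s$ be as above and $\lambda<0$.

(i) There is, for every $r$, a field $f\in|\lambda|f^0+\mathcal T$ with $\partial_jf_i>0$ on $K_r$ for all $i\ne j$, if and only if $\langle\omega,f^0\rangle>0$ for every self-stress $\omega$.

(ii) If $f$ is such a field for $K_{4r}$, then $K_r$ is forward-invariant and lies in the basin of $x^*$. The system is strongly monotone on $K_r$, and $s$ is its dominant eigenfunction there.

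(iii) If $n=2$, there are no self-stresses, so these fields always exist. $\diamond$

*Proof:* (i) The support of a self-stress lies in some $K_r$. The corresponding field gives $|\lambda|\langle\omega,f^0\rangle=\langle\omega,f\rangle>0$.

Conversely, suppose that no field exists for some $r$. Then the image of $|\lambda|f^0+\mathcal T$ under $f\mapsto(\partial_jf_i)_{i\ne j}$ misses the open cone of positive elements of $C(K_r)^{n(n-1)}$. By the Hahn–Banach and Riesz theorems, some nonzero family $\omega$ of nonnegative measures satisfies $\langle\omega,f\rangle\le0$ on this affine space. It must vanish on $\mathcal T$, so it is a self-stress with $\langle\omega,f^0\rangle\le0$.

(ii) While a trajectory stays in $K_{4r}$, the matrix $\Phi=\partial_x\phi(t,x)$ has positive entries for $t>0$. It also satisfies $\nabla s(\phi(t,x))^T\Phi=e^{\lambda t}\nabla s(x)^T$. With entrywise absolute values, this gives
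$$
\nabla s(\phi(t,x))^T|\Phi\xi|\le e^{\lambda t}\nabla s(x)^T|\xi| .
$$
Take a curve from $x^*$ of length $\ell<4r$. While its image stays in $K_{4r}$, that image has length at most $e^{\lambda t}\ell$. It therefore lies in the compact subset $K_\ell$ of $\{V<4r\}$ and never leaves. Hence $V(\phi(t,x))\le e^{\lambda t}V(x)$ whenever $V(x)<4r$.

For $x\preceq y$ in $K_r$, the segment between them has length $s(y)-s(x)\le2r$, so it lies in $K_{3r}$. Integrating $\Phi$ along it gives strong monotonicity. Finally, $\nabla s(x^*)$ is a positive left eigenvector of the Jacobian at $x^*$. By the Perron–Frobenius theorem, its eigenvalue $\lambda$ is simple and dominant.

(iii) Let $x^*=0$ and $\theta=L(x_2-x_1)$. The field $g=\sinh\theta\,(\partial_2s,-\partial_1s)$ belongs to $\mathcal T$, and
$$
\partial_2g_1=L\cosh\theta\,\partial_2s+\sinh\theta\,\partial_2^2s,\qquad \partial_1g_2=L\cosh\theta\,\partial_1s-\sinh\theta\,\partial_1^2s .
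$$
For large $L$, both expressions are positive on any given compact set. This excludes self-stresses. ∎

## V. Testing Order-Contractibility

The sampling algorithms in [1] represent sets by their corners. For finite sets $A,M\subset\mathbb R^n$ of *lower* and *upper corners*, let
$$
U(A,M)=\bigcup_{a\in A,\ m\in M}[[a,m]] .
$$
This set is open and order-convex, and we assume that it is nonempty. Call $a\in A$ and $m\in M$ *neighbors* if $a\ll m$. A corner is *redundant* if all its neighbors are neighbors of one other corner of the same kind.

**Theorem 5.** Delete redundant corners one at a time, in any order, until none is left. Then $U(A,M)$ is order-contractible if and only if exactly one lower and one upper corner remain. $\diamond$

*Proof:* *i) A deletion does not change the answer.* Let $m$ be redundant because of $m'$; lower corners are symmetric. Write $U=U(A,M)$ and $U'=U(A,M\setminus\{m\})$. Define $R(x)=x\wedge(m'-\varepsilon\mathbf 1)$ for $x\ll m$, and $R(x)=x$ otherwise. This map is increasing and $R(x)\preceq x$. If $a\ll x\ll m$, then $a\ll m'$. Hence $R$ maps any given finite subset of $U$ into $U'$ when $\varepsilon$ is small.

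If $U'$ is order-contractible, move a finite set $P\subset U$ to $R(P)$ along segments and contract it there. Conversely, let $U$ be order-contractible and $P\subset U'$. Apply $R$ to a chain of adjacent maps that contracts $P$ in $U$, and put the inclusion in front. We obtain increasing maps $P\to U'$, with consecutive maps comparable. The segments between them contract $P$ in $U'$.

*ii) No corner is redundant.* Then every corner has a neighbor. For small $\varepsilon$, consider the points $a+\varepsilon\mathbf 1$ and $m-\varepsilon\mathbf 1$. Let $\alpha_a(t)$ and $\mu_m(t)$ be their images along a contraction. We claim that $\alpha_a\gg a$ and $\mu_m\ll m$ at all times.

Otherwise let $t_0$ be the first time of failure. Given $m$, we have $\mu_m(t_0)\ll m'$ for some $m'\in M$. This also holds slightly before $t_0$, when $\mu_m\succeq\alpha_a\gg a$ for every neighbor $a$ of $m$. So all these corners are neighbors of $m'$, which forces $m'=m$. The same argument applies to lower corners, and nothing fails at $t_0$.

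At the end of the contraction we find a point $x$ with $a\ll x\ll m$ for all corners. Since none is redundant, $|A|=|M|=1$. Conversely, a single box is order-contractible. ∎

With $N$ corners, the neighbor relation is found with $O(nN^2)$ comparisons, and a direct implementation of the deletions takes $O(N^4)$ operations. The deletion rule is the one used for dismantlable graphs and strong collapses [12], [13]. The test concerns the set $U(A,M)$ itself; a proper subset of a basin may fail it.

## VI. Examples

### A. An Order-Convex Cell That Forces Many Fixed Points

For $n\ge3$, let
$$
U_n=\{x\in(-1,2)^n\mid x\not\preceq e_i\ \text{ and }\ x\not\succeq\mathbf 1-e_i\ \text{ for all }i\}.
$$
This set is open and order-convex. It is also diffeomorphic to $\mathbb R^n$. To see this, stretch $(-1,2)$ onto $\mathbb R$ in each coordinate, keeping $0$ and $1$ fixed. The image contains the hyperplane $\sum_ix_i=n/2$ and meets each line parallel to $\mathbf 1$ in an open interval.

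Let $\alpha^i$ have $i$-th entry $1+\varepsilon$ and all other entries $-1+\varepsilon$. Let $\mu^i$ have $i$-th entry $-\varepsilon$ and all other entries $2-\varepsilon$. For small $\varepsilon$ these points lie in $U_n$. By Proposition 3 for the box $[0,1]^n$, every order-preserving motion in $U_n$ keeps $\alpha^i_i>1$ and $\mu^i_i<0$. Hence $U_n$ is not order-contractible, and $U_n\times\mathbb R^k$ is not realizable for any $k$.

Now suppose that $U_n$ is forward-invariant for a monotone system. For a nonempty proper subset $S$ of the indices, consider the cube
$$
C_S=\{x\mid 1<x_i<2\text{ for }i\in S,\ -1<x_k<0\text{ for }k\notin S\}.
$$
For small $\varepsilon$, a given $x\in C_S$ satisfies $\alpha^i\preceq x\preceq\mu^k$ for all $i\in S$ and $k\notin S$. Thus $C_S$ is forward-invariant. By Brouwer's theorem, its closure contains a fixed point. These closures are disjoint, so the system has at least $2^n-2$ fixed points in the closure of $U_n$.

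### B. One Additional State Is Not Enough

We construct a set whose contraction requires a downward, an upward and a second downward crossing of the same hyperplane. The crossings are confined to positions that one extra state cannot reconcile with (1). We make no attempt to minimize the dimension.

**Theorem 6.** There is an order-convex and order-contractible set $U=U(A,M)\subset\mathbb R^{173}$ such that neither $U$ nor $U\times\mathbb R$ is realizable. $\diamond$

*Proof:* *i) The neighbor relation.* Consider the bipartite graph with vertices $p_1,\dots,p_5$ and $q_1,\dots,q_5$ and the following edges.

| Vertex | Neighbors |
|---|---|
| $q_1$ | $p_2,p_3,p_4$ |
| $q_2$ | $p_1,p_3,p_5$ |
| $q_3$ | $p_1,p_2$ |
| $q_4$ | $p_1,p_2,p_4,p_5$ |
| $q_5$ | $p_3,p_4,p_5$ |

Take three copies, marked by a superscript $\nu=1,2,3$. In copies 1 and 3, the $p$'s are lower vertices and the $q$'s are upper vertices. In copy 2 the roles are reversed. Assign *heights*
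$$
q_3^1:\ 1,\qquad q_4^1:\ -1,\qquad q_3^2:\ -2,\qquad q_4^2:\ 2,\qquad q_3^3:\ 3,\qquad q_4^3:\ -3 .
$$
Call these six vertices *special*. All other lower vertices have height $-4$, and all other upper vertices have height $4$.

Join a special lower vertex to a special upper vertex whenever the latter is higher. This adds four edges: from $q_3^2$ to $q_3^1$, $q_4^1$ and $q_3^3$, and from $q_4^2$ to $q_3^3$. The height increases along every edge from its lower to its upper vertex.

*ii) The coordinates.* We place the 30 vertices in $\mathbb Z^n$, with the height as the first coordinate. For each nonadjacent pair of a lower vertex $a$ and an upper vertex $m$, not both special, we add one coordinate. There are 172 such pairs, so $n=173$.

To define this coordinate, orient all edges upward and add the arrows
$$
m\to a,\qquad p_l^2\to p_k^1,\qquad p_l^2\to p_{k'}^3,
$$
where $l,k,k'\in\{1,2\}$. A directed cycle would require both that $a$ is adjacent to $p_l^2$, and that $m$ is adjacent to $p_k^1$ or $p_{k'}^3$. In each copy, the only common neighbors of $p_1$ and $p_2$ are the special vertices $q_3,q_4$. Since $a$ and $m$ are not both special, we can choose $l,k,k'$ so that there is no cycle. We take as the coordinate a numbering of the vertices that increases along all arrows.

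Let $A$ and $M$ be the resulting lower and upper corners. Adjacent corners satisfy $a\ll m$, while nonadjacent ones satisfy $a_j>m_j$ for some $j$. Moreover,
$$
(p_1^2\wedge p_2^2)_j<(p_1^\nu\vee p_2^\nu)_j\qquad\text{for }\nu=1,3\text{ and }2\le j\le n. \tag{6}
$$

*iii) Order-contractibility.* Treat the copies in the order $1,2,3$. In each, make the following deletions, where $u/u'$ means that $u$ is redundant because of $u'$:
$$
q_3/q_4,\quad p_2/p_4,\quad q_1/q_5,\quad p_3/p_5,\quad q_2/q_4,\quad q_5/q_4,\quad p_1/p_5,\quad p_4/p_5 .
$$
For $\nu=1,2$, continue with $p_5^\nu/q_3^{\nu+1}$ and $q_4^\nu/p_1^{\nu+1}$. Only $p_5^3$ and $q_4^3$ remain, so Theorem 5 applies.

*iv) Confined trajectories.* Suppose that $U\times\mathbb R$ is realizable. In each copy, the vertices $p_i,q_i$ with $i\le3$ form a hexagon. For each of these 18 corners $u$, take the point $(u\pm\frac14\mathbf 1,0)$, with the plus sign for lower corners. Choose a monotone system $f$ with a basin $\mathcal B\subseteq U\times\mathbb R$ that contains these points. Trajectories belonging to neighboring corners are ordered at all times. In particular, if $y^\nu(t)\in\mathbb R^{n+1}$ is the trajectory belonging to $q_3^\nu$, then
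$$
y^2(t)\preceq y^1(t),\qquad y^2(t)\preceq y^3(t). \tag{7}
$$

Call a copy *locked* if, in the first $n$ coordinates, each of its six trajectories is $\gg$ its own lower corner or $\ll$ its own upper corner. Let $T_\nu$ be the first time at which $y_1^\nu$ reaches the height of $q_4^\nu$.

We claim that copy $\nu$ is locked up to and including $T_\nu$. Each hexagon vertex is the only common neighbor of its two neighbors in the hexagon, except that $q_4$ is an alternative to $q_3$. Up to time $T_\nu$, the first coordinate excludes this alternative. The first-failure argument in part ii) of the proof of Theorem 5 now proves the claim.

A copy cannot remain locked forever. Otherwise the common limit of its trajectories would lie, in the first $n$ coordinates, between its nonadjacent corners $p_1$ and $q_1$. Hence every $T_\nu$ is finite.

On $[0,T_1]$ we have $y_1^2\le y_1^1<1$, so $T_1<T_2$. On $[0,T_2]$ we have $y_1^3\ge y_1^2>-2$, so $T_2<T_3$. Locking and (6) also give
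$$
y_j^2(t)<y_j^\nu(t')\qquad\text{for }2\le j\le n,\quad t\le T_2,\quad t'\le T_\nu,\quad \nu=1,3. \tag{8}
$$

*v) The contradiction.* By Sard's theorem, the three $C^1$ functions $y_1^\nu$ have a common regular value $c\in(-\frac12,\frac12)$. Define
$$
\begin{aligned}
t_1&=\inf\{t\ge0\mid y_1^1(t)<c\},\\
t_2&=\inf\{t\ge t_1\mid y_1^2(t)>c\},\\
t_3&=\inf\{t\ge t_2\mid y_1^3(t)<c\}.
\end{aligned}
$$
Then $t_\nu<T_\nu$. By (7), we have $y_1^\nu(t_\nu)=c$ and
$$
y_1^2\le c\ \text{ on }[t_1,t_2],\qquad y_1^3\ge c\ \text{ on }[t_2,t_3]. \tag{9}
$$
Since $c$ is regular, $f_1$ is positive at $y^2(t_2)$ and negative at $y^1(t_1)$ and $y^3(t_3)$. By (1), the first of these points is below neither of the other two. In view of (8), only the last coordinate $z^\nu=y_{n+1}^\nu$ can prevent this. So we can choose a common regular value $\zeta$ of $z^2$ and $z^3$ with
$$
\max\{z^1(t_1),z^3(t_3)\}<\zeta<z^2(t_2).
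$$
By (7), we have $z^2(t_1)<\zeta$ and $z^3(t_2)>\zeta$. Hence $z^2$ crosses $\zeta$ with positive derivative at some $t'\in(t_1,t_2)$, and $z^3$ crosses $\zeta$ with negative derivative at some $t''\in(t_2,t_3)$.

By (8) and (9), we have $y^2(t')\preceq y^3(t'')$, with equal last coordinates. This contradicts (1) for $i=n+1$. Thus $U\times\mathbb R$ is not realizable, and therefore neither is $U$. ∎

## VII. Conclusion

We have determined which open sets can be approximated from the inside by basins of autonomous monotone systems after adding two unconstrained states. They are the order-convex and order-contractible sets, and the number two is optimal in general. In the plane, order-convexity and connectedness suffice without additional states. From dimension three on, the shape of a basin or finitely many values of an eigenfunction can rule out monotonicity, even when the basin is order-convex and the eigenfunction is increasing.

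We have not characterized the sets that are realizable without additional states when $n\ge3$. Theorem 6 shows that this requires further conditions in high dimensions. The smallest dimension in which they appear remains open.
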